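# A Short Proof of the Regret Bound for Adaptive Probabilistic Policy Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learner can reuse an old policy by following it with probability $\varphi$ at each step. Chevaleyre and Pamponet showed that this rate can be tuned online, with regret independent of the number of states. Their result rests on the bound $2r_{max}/(1-\gamma)^2$ for the derivative of the value with respect to $\varphi$. We derive this bound from one observation: if each step is given its own rate, then every expected reward is affine in each rate. The proof takes a few lines and uses no Bernstein polynomial, Bellman equation or coupling. It also covers agents that learn during the episode. We include the bandit analysis, so the regret bound is proved from first principles.

## 1 Introduction

An agent facing a new task often holds a policy learned on an earlier one. In probabilistic policy reuse (PPR), which goes back to Fernández and Veloso [2], a coin of bias $\varphi$ decides at each step whether the old policy is followed. The best $\varphi$ is unknown in advance. The AdaTran algorithm of Chevaleyre and Pamponet [1] therefore chooses it before each episode, using Kleinberg's bandit algorithm CAB1 [3].

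The main result of [1] has two parts. The value $V(\varphi)$ of an episode satisfies $|V'(\varphi)|\le 2r_{max}/(1-\gamma)^2$ (their Proposition 8). Consequently, if the value functions of the episodes are fixed in advance, the regret over $h$ episodes is $O\big(r_{max}h^{2/3}\log^{2/3}h/(1-\gamma)^2\big)$ (their Corollary 9). Bounds like the first have been obtained in several ways:

- By Bernstein polynomials: in [1], the value of certain tree-shaped processes is identified with a Bernstein polynomial, whose derivative is then bounded. The proofs of this bound and of its extension to general processes are omitted there.
- By the Bellman equation: one introduces the values of all states, subtracts the equations they satisfy under two policies, and absorbs a contracting term. This is the usual proof of the simulation lemma of Kearns and Singh [4]; see [5, Appendix A] and [6, Proposition 10.34]. The derivative is obtained by differentiating the solution of the equation, which gives the policy gradient formula used for mixtures by Kakade and Langford [7]. If the agent learns during the episode, its memory must first be added to the state.
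- By coupling: one constructs two runs jointly and bounds the probability that they separate, as in [7, 8], or tracks the overlap of their distributions by induction, as in [5]. This gives a Lipschitz bound, and differentiability needs a separate argument.

The last two are the simplest earlier arguments we know, and both are short. Each, however, builds an auxiliary object, either a fixed-point equation or a pair of runs, to follow a change of action through the dynamics. We show that this step can be dropped. Conditioning on one coin and applying the chain rule gives both the existence of the derivative and the sharp bound, without reference to states or transitions.

The device of giving each coin its own bias is classical. It underlies Owen's multilinear extension [9] and the usual proof of the Margulis–Russo formula [10], and it is the differential form of the familiar hybrid argument, in which a policy is changed one step at a time. Our contribution is its use as a complete proof of the bound of [1]. The bandit half of the proof is a condensed version of the standard arguments of [3, 11, 12].

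Sections 2 and 3 describe the model. Sections 4 and 5 reduce the regret bound to a Lipschitz condition. Section 6, which can be read directly after Section 3, proves this condition and concludes. Section 7 gives extensions that the main proof does not need.

## 2 Preliminaries

An agent acts in a Markov decision process (MDP) with discount factor $0\le\gamma<1$. Learning is divided into episodes, each starting from a given state or from a state drawn from a given distribution. The steps of an episode are numbered $t=0,1,\dots$, and the random reward of step $t$ satisfies $|r_t|\le r_{max}$, where $r_{max}>0$. Once the episode has ended, at a goal or at a time limit, we set $r_t=0$. The *return* $G\triangleq\sum_{t\ge0}\gamma^tr_t$ thus satisfies $|G|\le r_{max}/(1-\gamma)$.

Logarithms are natural, and derivatives at the ends of $[0,1]$ are one-sided.

## 3 Policy Reuse with a Fixed Transfer Rate

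Let $\bar\pi$ be the old policy. PPR with *transfer rate* $\varphi\in[0,1]$ uses coins $c_0,c_1,\ldots\in\{0,1\}$ with $\Pr[c_t=1]=\varphi$, independent of each other and of all other sources of randomness. At step $t$, the agent follows $\bar\pi$ if $c_t=1$, and follows its base learner otherwise.

The base learner may be a fixed policy $\pi$, as in Proposition 8 of [1]. It may also be any randomized rule depending on the history, such as $\epsilon$-greedy Q-learning with an update after each step. In either case, $\varphi$ affects the episode only through the coins. Given the learner's memory at the start of the episode, we write $V(\varphi)$ for the expected return at rate $\varphi$.

## 4 Choice of the Transfer Rate as a Continuum-Armed Bandit Problem

An episode gives a noisy evaluation of the one rate that was tried. It is convenient to describe this situation in terms of losses.

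**Definition 1** *At trial $i$, a player chooses $\varphi_i\in[0,1]$ and observes a loss $\ell_i\in[0,1]$. Given the earlier trials and $\varphi_i$, this loss has mean $b_i(\varphi_i)$, where the unknown function $b_i:[0,1]\to[0,1]$ is determined by the earlier trials. The regret against $\varphi$ is*
$$R_n(\varphi)\triangleq\sum_{i=1}^n\big(b_i(\varphi_i)-b_i(\varphi)\big).$$

Suppose first that the player is restricted to $K\ge2$ points of $[0,1]$, called arms, and to at most $T$ trials. The algorithm Exp3 [11], in its form for losses [12], keeps a distribution $p$ on the arms, initially uniform. At trial $i$, it plays an arm $J\sim p$, divides $p_J$ by $e^u$ and renormalizes, where
$$u=\frac{\eta\,\ell_i}{p_J},\qquad \eta=\sqrt{\frac{\log K}{KT}}.$$

**Lemma 2** *For every arm $j$ and every $n\le T$, Exp3 satisfies $\mathbb E R_n(j)\le2\sqrt{TK\log K}$.*

*Proof.* Consider trial $i$, and write $\mathbb E_i$ for expectation given the earlier trials. Since $e^{-u}\le1-u+u^2$ for $u\ge0$, the normalizing constant satisfies
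$$Z=1-p_J(1-e^{-u})\le1-\eta\ell_i+\eta^2/p_J .$$
Put $D_i=Z-1+u\mathbf 1_{J=j}$. As $\mathbb E_i[1/p_J]=K$ and $\mathbb E_i[u\mathbf 1_{J=j}]=\eta b_i(j)$, we get
$$\mathbb E_iD_i\le\eta^2K-\eta\big(\mathbb E_i b_i(\varphi_i)-b_i(j)\big).\tag{1}$$
During the trial, $\log p_j$ decreases by $\log Z+u\mathbf 1_{J=j}\le D_i$. It starts at $-\log K$ and never exceeds $0$, so $\sum_{i\le n}D_i\ge-\log K$. Taking expectations gives $\eta\,\mathbb ER_n(j)\le\log K+\eta^2KT=2\log K$. ∎

CAB1 [3] handles the whole interval by refining a grid. The first trial is played arbitrarily. Then, for $T=2,4,8,\dots$, the trials $T,\dots,2T-1$ form a phase, in which a fresh copy of Exp3 is run on the arms $\{\frac1K,\frac2K,\dots,1\}$, with $K=\lceil(T/\log T)^{1/3}\rceil$.

**Corollary 3** *If every $b_i$ is $L$-Lipschitz, with $L\ge1$, then CAB1 satisfies $\mathbb ER_n(\varphi)\le13Ln^{2/3}\log^{1/3}n$ for every $\varphi\in[0,1]$ and $n\ge2$.*

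*Proof.* In each phase, some arm lies within $1/K$ of $\varphi$. Also $2\le K\le T$ and $K\le2(T/\log T)^{1/3}$. By Lemma 2, the phase, whether complete or not, contributes at most
$$LT/K+2\sqrt{TK\log K}\le(L+3)\,T^{2/3}\log^{1/3}T\le4L\,T^{2/3}\log^{1/3}n .$$
The sum of $T^{2/3}$ over the phases with $T\le n$ is at most $n^{2/3}/(1-2^{-2/3})\le3n^{2/3}$. The first trial adds at most $1\le Ln^{2/3}\log^{1/3}n$. ∎

This proof uses only the conclusion of Lemma 2. Any other subroutine with an $O(\sqrt{TK\log K})$ guarantee may therefore replace Exp3, at the price of a constant factor.

## 5 AdaTran: The Algorithm and Its Regret

AdaTran(PPR) treats each episode as one trial. Before episode $i$, it obtains a rate $\varphi_i$ from CAB1. It then runs PPR at this rate, observes the return $G_i$, and reports it to CAB1 as a loss in $[0,1]$. Let $V_i$ be the function $V$ of Section 3 for the learner as it stands before episode $i$. The loss and its mean function are
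$$\ell_i=\frac12-\frac{1-\gamma}{2r_{max}}\,G_i,\qquad b_i(\varphi)=\frac12-\frac{1-\gamma}{2r_{max}}\,V_i(\varphi).\tag{2}$$
The cumulative regret of AdaTran over $h$ episodes is therefore
$$\mathrm{Reg}_h(\varphi)\triangleq\sum_{i=1}^h\big(V_i(\varphi)-V_i(\varphi_i)\big)=\frac{2r_{max}}{1-\gamma}\,R_h(\varphi).\tag{3}$$
In [1], the regret against the best rate is bounded under the following hypothesis (their Assumption 3).

**Assumption 4** *The functions $V_1,V_2,\dots$ are fixed before learning starts.*

To apply Corollary 3, we need a Lipschitz constant for the $V_i$.

## 6 Smoothness of the Value Function

An affine function from $[0,1]$ to $[-r_{max},r_{max}]$ has slope at most $2r_{max}$ in absolute value. This is the only estimate we need.

**Proposition 5** *For every MDP with rewards bounded by $r_{max}$, every starting state or distribution, every $\bar\pi$ and every base learner, $V$ is differentiable on $[0,1]$ and*
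$$|V'(\varphi)|\le\frac{2r_{max}}{(1-\gamma)^2}.$$

*Proof.* Give each coin $c_k$ its own bias $x_k\in[0,1]$, and let $f_t(x_0,\dots,x_t)$ be the resulting expectation of $r_t$. Conditioning on $c_k$ gives
$$f_t=x_k\,f_t|_{x_k=1}+(1-x_k)\,f_t|_{x_k=0}.$$
So $f_t$ is affine in each variable, hence a polynomial, and $|f_t|\le r_{max}$ implies $|\partial f_t/\partial x_k|\le2r_{max}$. Now
$$V(\varphi)=\sum_{t\ge0}\gamma^tf_t(\varphi,\dots,\varphi).$$
By the chain rule, the derivative of term $t$ is at most $2r_{max}(t+1)\gamma^t$ in absolute value. These uniform bounds sum to $2r_{max}/(1-\gamma)^2$, which both justifies termwise differentiation and proves the inequality. ∎

The regret bound follows at once.

**Corollary 6** *For every $h\ge2$ and every fixed $\varphi\in[0,1]$, AdaTran(PPR) satisfies*
$$\mathbb E\,\mathrm{Reg}_h(\varphi)\le\frac{26\,r_{max}\,h^{2/3}\log^{1/3}h}{(1-\gamma)^2}.$$
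*Under Assumption 4, this holds in particular for a rate $\varphi^*$ maximizing $\sum_{i\le h}V_i$.*

*Proof.* By Proposition 5 and (2), each $b_i$ is Lipschitz with $L=1/(1-\gamma)$. Apply Corollary 3 and (3). A maximizer $\varphi^*$ exists by continuity, and under Assumption 4 it is not random. ∎

These two statements contain Proposition 8 and Corollary 9 of [1]. The exponent $1/3$ on the logarithm, in place of the $2/3$ stated there, is already in Kleinberg's bound [3].

## 7 Extensions

**Sharpness.** The constant in Proposition 5 cannot be lowered. As in the example of [5], take a two-state MDP with no time limit. Let it pay $r_{max}$ until $\bar\pi$ is first used, and $-r_{max}$ from that step on. Then $\mathbb Er_t=r_{max}\big(2(1-\varphi)^{t+1}-1\big)$, so $V'(0)=-2r_{max}/(1-\gamma)^2$.

**Decaying rates.** In PPR-decay, which [1] describes but does not analyze, coin $k$ has bias $\lambda^k\varphi$, with $\lambda=0.95$. For any $\lambda\in[0,1]$, substituting $x_k=\lambda^k\varphi$ in the proof of Proposition 5 gives
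$$|V'(\varphi)|\le2r_{max}\sum_{t\ge0}\gamma^t\sum_{k=0}^t\lambda^k=\frac{2r_{max}}{(1-\gamma)(1-\gamma\lambda)}.$$
Corollary 6 thus holds for AdaTran(PPR-decay), with denominator $(1-\gamma)(1-\gamma\lambda)$.

**Removing Assumption 4.** For a Q-learner, $V_i$ generally depends on the earlier episodes, so the best rate in hindsight is random. A small change to Exp3 handles this. The change and its analysis are adapted from Neu's exponential moment argument [13].

**Proposition 7** *Suppose that Exp3 divides $p_J$ by $1+u$ instead of $e^u$. Then, without Assumption 4, AdaTran(PPR) satisfies, for every $h\ge2$,*
$$\mathbb E\max_{\varphi\in[0,1]}\mathrm{Reg}_h(\varphi)\le\frac{39\,r_{max}\,h^{2/3}\log^{1/3}h}{(1-\gamma)^2}.$$

*Proof.* We return to the setting of Lemma 2. Since $1/(1+u)\le1-u+u^2$, inequality (1) remains true with the new normalizing constant $Z\le1$. Trial $i$ multiplies $1/p_j$ by $Z(1+u\mathbf 1_{J=j})\le1+D_i$.

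Let $S_j$ be the running sum of the terms $\mathbb E_ib_i(\varphi_i)-b_i(j)$, each of which is determined before its trial. By (1) and $1+y\le e^y$, each trial multiplies the expectation of $e^{\eta S_j}/p_j$ by at most $e^{\eta^2K}$. This expectation starts at $K$, and $p_j\le1$. After $n\le T$ trials we therefore have $\mathbb Ee^{\eta S_j}\le Ke^{\eta^2KT}=K^2$. Jensen's inequality gives
$$\mathbb E\max_jR_n(j)=\mathbb E\max_jS_j\le\frac1\eta\log\sum_j\mathbb Ee^{\eta S_j}\le3\sqrt{TK\log K},$$
where the equality holds because $R_n(j)-S_j$ has mean zero and does not depend on $j$.

In each phase of CAB1, the largest regret against a rate exceeds the largest regret against an arm by at most $LT/K$. The maximum of a sum over phases is at most the sum of the maxima. The computations of Corollaries 3 and 6 now apply, with the constant multiplied by $3/2$. ∎

Here every rate is evaluated on the functions $V_i$ that actually arose. The proposition makes no comparison with what the agent would have learned by using another rate from the start.

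## 8 Conclusion

The value of policy reuse is Lipschitz in the transfer rate because the reward of step $t$ depends on $t+1$ coins, and its expectation is affine in the bias of each. Together with a short bandit computation, this proves the regret bound of Chevaleyre and Pamponet. Since the argument never examines the dynamics, it applies unchanged to time limits and to learning within an episode.
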